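# Characterizing Incremental Learning from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin's tell-tale condition determines which countable concept classes can be learned in the limit from positive data. Lange and Zeugmann asked for necessary and sufficient conditions for *incremental* learning, where the data cannot be stored. We answer this question for iterative learning and for bounded example memory inference. Learners are not required to be computable, except in an additional effective characterization of iterative learning.

There are three main results. First, a class is iteratively learnable if and only if it satisfies a condition on finite and infinite *chains* of tell-tales. For chains of length one, this is Angluin's condition. Second, a closure condition that involves no infinite chains determines the number of examples a learner must store to within one. Thus it characterizes learnability with some bounded example memory.

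Third, we determine the exact logical complexity of these properties for indexable classes. Learnability with some bounded example memory is $\Sigma^1_1$-complete, and iterative learnability is complete for the $\Sigma^1_1$-inductive sets. Hence the logical form of both conditions is optimal. For each fixed $k\ge1$, learnability with $k$ stored examples is $\Sigma^1_2$-complete, so it has no characterization logically simpler than its definition.

Key words: Algorithmic learning theory, Iterative learning, Bounded example memory, Tell-tale sets

## 1. INTRODUCTION

In Gold's [8] model, a learner reads an enumeration of an unknown concept and has to converge to a description of it. If the learner may remember everything, the learnable classes are well understood. A countable class is learnable iff every concept $c$ has a finite subset, called a *tell-tale*, that is contained in no concept properly included in $c$ (cf. Angluin [1], and [17] for this non-effective form). Related conditions describe conservative and monotonic learning (cf. [20]) and list identification [5].

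Incremental learners do not remember everything. An *iterative* learner (Wiehagen [18]) sees only its last hypothesis and the current example. A *bounded example memory* learner (Fulk, Jain and Osherson [7]) may also store $k$ examples of its choice. Lange and Zeugmann [15] separated these models and gave a sufficient condition for iterative learning. They closed their paper by asking for conditions that are necessary as well as sufficient.

Later work has provided further hierarchies [4] and maps of the restrictions that can be imposed on such learners [9, 13]. Kleinberg *et al.* [12] recently studied learners whose only memory is the concept they currently guess. Lange and Grieser [14] showed that iterative learning of indexable classes coincides with conservative learning if every example is repeated infinitely often. That assumption removes the main difficulty, namely that an overlooked example may never return. For arbitrary presentations, we know of no earlier characterization of either model.

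Our starting point is the following observation. In order to converge, a learner must eventually start to overlook the elements of its guess. If the guess is refuted later, the next tell-tale has to work whatever was overlooked in the meantime. Tell-tales must therefore be attached to *sequences* of guesses. Two things can go wrong. After finitely many guesses, two concepts may have become indistinguishable. Alternatively, a concept may be presented completely during an infinite sequence of guesses. We show that these are the only obstacles to iterative learning (cf. Theorems 1 and 2). One additional stored example removes the second obstacle, and this leads to a characterization of bounded example memory inference (cf. Theorem 3).

One may ask whether simpler conditions exist. Angluin's condition is arithmetical, and Beros [2] located several criteria of learning with full memory in the arithmetical hierarchy. We prove that incremental learnability lies at three different levels beyond that hierarchy (cf. Theorems 4, 5 and 6). In particular, infinite chains cannot be avoided in Theorem 1, and the slack of one example cannot be avoided in Theorem 3.

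Section 2 fixes the models. Subsections 3.1 and 3.2 contain the characterizations, and Subsections 3.3 and 3.4 establish their optimality. Section 4 lists open problems.

## 2. FORMALIZING THE PROBLEM

The learning domain is $\mathbb N$, and other countable domains are coded into it effectively. A *class* $\mathcal C$ is a non-empty countable collection of non-empty subsets of $\mathbb N$, called its *concepts*. It is *indexable* if it has an enumeration with uniformly decidable membership. A *text* for $c$ is an infinite sequence with range $c$. We write $\sigma^+$ for the range of a finite sequence $\sigma$, and $A^*$ for the set of finite sequences over $A$. A finite set occurring within a sequence stands for its increasing listing.

DEFINITION 1 (cf. [7, 15, 18]). *A **$k$-learner** $M$ consists of a hypothesis space $(h_j)_{j\in\mathbb N}$ of subsets of $\mathbb N$, an initial configuration $(j_0,\emptyset)$, and an update map. A **configuration** is a pair $(j,S)$ of an index $j$ and a memory $S$ with $|S|\le k$. On example $x$, it is updated to some configuration $(j',S')$ with $S'\subseteq S\cup\{x\}$.*

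*$M$ **learns** $\mathcal C$ if, on every text for every $c\in\mathcal C$, its indices converge to some $j$ with $h_j=c$.*

Let $BEM_k$ be the collection of classes learned by some $k$-learner. We set $IT=BEM_0$ and $BEM=\bigcup_k BEM_k$, and call $0$-learners *iterative*. **Computability is required only where it is stated.** As in [15], hypothesis spaces may be redundant. A learner can therefore keep any finite information *in its index*, provided that this information converges on texts for concepts.

We use the locking sequence argument of Blum and Blum [3] in the following form.

LEMMA 1. *Let $M$ learn $c$, and let $\rho^+\cup A=c$ with $A\ne\emptyset$. There are a non-empty $\tau\in A^*$ and an index $j$ for $c$ such that $M$ outputs $j$ after $\rho\tau\eta$ for all $\eta\in A^*$.*

*Proof.* Otherwise, extend $\rho$ alternately by the next element of a text for $A$ and by a sequence over $A$ that produces a changed or incorrect index. This yields a text for $c$ on which $M$ fails. ∎

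We say that $\tau$ *locks $M$ on $A$*. This property depends only on the configuration reached by $\rho$, and every extension of $\tau$ in $A^*$ inherits it.

Let $(\varphi_e)$ be an acceptable numbering of the partial recursive functions. For a learning type $LT$, let $\mathrm{Ind}(LT)$ be the set of all $e$ such that $\varphi_e$ is the total membership test of an enumeration of a class in $LT$. Completeness refers to many-one reducibility. For standard facts on the analytical hierarchy, see [16].

Finally, consider games in which Players I and II alternately choose natural numbers. A decidable predicate, depending on a parameter $e$, *marks* certain finite positions. Player I wins a play iff only finitely many of its positions are marked. The sets $\{e\mid \text{I has a winning strategy}\}$ form the class $\Game\Sigma^0_2$. These games are determined (Wolfe [19]). The class $\Game\Sigma^0_2$ contains $\Sigma^1_1\cup\Pi^1_1$, is closed under intersection, and is contained in $\Delta^1_2$. By a theorem of Solovay, it consists of the $\Sigma^1_1$-inductive sets (cf. [16, Section 7C]).

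## 3. RESULTS

### 3.1. *A Characterization of Iterative Learning*

A *link* is a pair $(c,A)$, where $c\in\mathcal C$ and $A$ is a non-empty subset of $c$ with $c\setminus A$ finite. One may think of $A$ as the part of $c$ that is still to be presented.

DEFINITION 2. *Let $(T_1,A_1),(T_2,A_2),\dots$ be a non-empty finite or infinite sequence, where each $T_n$ is a finite subset of $A_n$. The sequence **carries** a set $c$ if*
$$c=\bigcup_n E_n\qquad\text{with}\qquad T_n\subseteq E_n\subseteq A_n,$$
*where every $E_n$ is finite, except possibly the last one if the sequence is finite.*

DEFINITION 3. *A **tell-tale scheme** $T$ assigns to every non-empty finite sequence of links, ending in $(c,A)$ say, a finite subset of $A$. Given links $(c_1,A_1),(c_2,A_2),\dots$, let $T_n$ be the set assigned to the first $n$ of them. The links form a **chain** if, for all $n$,*

(i) $c_n\ne c_{n-1}$ *if* $n>1$,

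(ii) $T_1\cup\dots\cup T_{n-1}\subseteq c_n$,

(iii) $c_n\setminus A_n\subseteq A_1\cup\dots\cup A_{n-1}$.

*A chain carries the sets carried by its pairs $(T_n,A_n)$.*

THEOREM 1. *$\mathcal C\in IT$ if and only if there is a tell-tale scheme such that*

(1) *a finite chain ending in $(c,A)$ carries no concept other than $c$, and*

(2) *no infinite chain carries a concept.*

A chain of length one has $A_1=c_1$, so (1) for such chains is Angluin's condition. Chains of length two explain why the class of all sets $\mathbb N\setminus\{j\}$ is not in $IT$ (cf. [15]). Start with $c_1=\mathbb N\setminus\{0\}$, choose distinct $i,j\in c_1\setminus T_1$, and append the link $(\mathbb N\setminus\{i\},\mathbb N\setminus\{i,j\})$. This chain carries $\mathbb N\setminus\{j\}$.

*Proof. Necessity.* Let $M$ learn $\mathcal C$ iteratively. We define $T$ by induction on the length, assigning $\emptyset$ to sequences that are not chains. With each chain of length $n$ we associate a non-empty $\tau_n\in A_n^*$ and set $T_n=\tau_n^+$. We ensure that the index $q_n$ reached by $\tau_1\cdots\tau_n$ describes $c_n$ and is left unchanged by every element of $A_n$. Let $q_0$ be the initial index.

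Suppose $\tau_1,\dots,\tau_{n-1}$ are given. By (iii), each of the finitely many elements of $c_n\setminus A_n$ can be inserted directly after some $\tau_m$, $m<n$, without affecting $M$. By (ii), the resulting sequence $\rho$ satisfies $\rho^+\cup A_n=c_n$. It leads to $q_{n-1}$, and Lemma 1 provides $\tau_n$.

Now let a chain carry $c=\bigcup E_n\in\mathcal C$. Then $\tau_1E_1\tau_2E_2\cdots$ is a text for $c$, where for a finite chain the last $E_n$ is presented as a text. If the chain has length $n$, then $M$ converges to $q_n$, and so $c=c_n$. If it is infinite, then $M$ outputs every $q_n$ and diverges by (i), which is impossible.

*Sufficiency.* The learner keeps in its index a finite chain $\alpha$ and a finite set $R$, both initially empty. It guesses the concept of the last link of $\alpha$, and an arbitrary concept if $\alpha$ is empty.

Learner $M$: "On input $x$ do the following. If $\alpha$ ends in a link $(c,A)$ with $R\subseteq c$ and $x\in A$, ignore $x$. Otherwise, add $x$ to $R$, and test whether there is a chain $\alpha'=\alpha\,(c',A')$ with $T(\alpha')\subseteq R\subseteq A'$. If so, replace $(\alpha,R)$ by $(\alpha',\emptyset)$ for the first such $\alpha'$."

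Fix a text for $c\in\mathcal C$. Let $E_n$ consist of the set $R$ that caused the $n$th link to be appended, together with the examples ignored while $\alpha$ has length $n$. Then $T_n\subseteq E_n\subseteq A_n$. If infinitely many links were appended, they would form a chain carrying $c$, contrary to (2). Hence $\alpha$ reaches a final length $n$. Let $R_\infty$ be the union of the subsequent values of $R$. Then
$$c=E_1\cup\dots\cup E_n\cup R_\infty .$$

*Case 1.* $n\ge1$ and $R_\infty\subseteq c_n$.

All subsequent examples from $A_n$ are ignored, so $R_\infty\subseteq c_n\setminus A_n$. This set is finite, and $M$ converges. By (iii), the elements of $R_\infty$ can be distributed among $E_1,\dots,E_{n-1}$. Thus $\alpha$ carries $c$, and $c=c_n$ by (1).

*Case 2.* $n=0$ or $R_\infty\not\subseteq c_n$.

From some point on nothing is ignored, so all $E_m$ are finite. Then $(c,R_\infty)$ is a link and $\alpha\,(c,R_\infty)$ is a chain. Its tell-tale is eventually contained in $R$, so another link is appended. Hence this case cannot occur. ∎

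The same method applies to the computable learners of [15]. Such a learner cannot verify that a sequence locks, so the sets $A_n$ are now given by programs.

THEOREM 2. *An indexable class $\mathcal C$ has a partial recursive iterative learner with an indexable hypothesis space if and only if the following holds. There are an indexable hypothesis space $(h_j)$ and a non-empty r.e. tree of finite sequences of triples $(T_m,e_m,j_m)$, with $T_m$ a finite subset of $A_m=\{x\mid\varphi_{e_m}(x)=1\}$, such that:*

(1) *For every node of length $n\ge1$, $\varphi_{e_n}$ is defined on every concept containing $T_1\cup\dots\cup T_n$, and the node carries no concept other than $h_{j_n}$.*

(2) *No infinite branch carries a concept.*

(3) *For every node of length $n\ge0$, if $E_1\cup\dots\cup E_n\cup B\in\mathcal C$ with finite sets $T_m\subseteq E_m\subseteq A_m$ and with $B\not\subseteq A_n$ (where $A_0=\emptyset$), then the node has a successor with $T_{n+1}\subseteq B\subseteq A_{n+1}$.*

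*Proof. Necessity.* Given $M$, enumerate all tuples of non-empty sequences $\tau_1,\dots,\tau_n$ with the following properties for every $m\le n$. The index $q_m$ reached by $\tau_1\cdots\tau_m$ is defined, every element of $\tau_m^+$ leaves $q_m$ unchanged, and, if $m>1$, the first element of $\tau_m$ changes $q_{m-1}$. Set $T_m=\tau_m^+$ and $j_m=q_m$. Let $e_m$ be a program, padded so as to encode $\tau_m$, that tests whether its input leaves $q_m$ unchanged.

The definedness in (1) holds because $M$ is defined on initial segments of texts for concepts. The rest of (1) and (2) follows as before, using the texts $\tau_1E_1\tau_2E_2\cdots$. For (3), continue $\tau_1E_1\cdots\tau_nE_n$ by a text for $B$ that starts outside $A_n$ and repeats each element infinitely often. Every element of $B$ leaves the limit index unchanged. Take as $\tau_{n+1}$ a non-empty initial segment of the continuation that reaches this index.

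*Sufficiency.* Use the learner of Theorem 1, with nodes in place of chains and with guess $h_{j_n}$. It now ignores $x$ iff $n\ge1$, $R=\emptyset$ and $\varphi_{e_n}(x)=1$. This test terminates by (1). While $R\neq\emptyset$, the learner also counts steps in its index. It enumerates the tree for that many steps, looking for a successor with $T_{n+1}\subseteq R\subseteq A_{n+1}$.

By (2), a final node is reached. If $R_\infty\ne\emptyset$, then (3) with $B=R_\infty$ shows that a successor is eventually found. Hence $R_\infty=\emptyset$, the learner converges, and its guess is correct by (1). ∎

### 3.2. *A Characterization of Bounded Example Memory Inference*

A *record* is a finite family of finite sets. It lists the possibilities for the data seen so far. A link $(c,A)$ is *over* the record $\mathcal D$ if $c=D\cup A$ for some $D\in\mathcal D$.

A *$k$-sieve* $f$ is a memory rule without hypotheses. It consists of an initial set of size at most $k$ and a map sending $(S,x)$ to a subset of $S\cup\{x\}$ of size at most $k$. We write $f(\eta)$ for the set reached after feeding it $\eta$.

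DEFINITION 4. *A set $\mathcal R$ of records is **$k$-closed** for $\mathcal C$ if $\{\emptyset\}\in\mathcal R$ and, for every $\mathcal D\in\mathcal R$ and every link $(c,A)$ over $\mathcal D$, there are a finite set $T=T(\mathcal D,c,A)\subseteq A$ and a $k$-sieve $f$ such that*

(a) *if $D\in\mathcal D$, $T\subseteq B\subseteq c$ and $D\cup B\in\mathcal C$, then $D\cup B=c$;*

(b) *for all $m$ and $S$, the following record belongs to $\mathcal R$:*
$$\{D\cup T\cup\eta^+\mid D\in\mathcal D,\ \eta\in(A\cap[0,m])^*,\ f(\eta)=S\}.$$

This condition looks only one step ahead. It mentions neither convergence nor infinite sequences.

THEOREM 3. *Let $k\in\mathbb N$. Every class in $BEM_k$ has a $k$-closed set of records, and every class having a $k$-closed set of records is in $BEM_{k+1}$. In particular, $\mathcal C\in BEM$ if and only if $\mathcal C$ has a $k$-closed set of records for some $k$.*

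*Proof.* Let $M$ be a $k$-learner for $\mathcal C$. Put $\mathcal D$ into $\mathcal R$ if there is a configuration $q$ such that every $D\in\mathcal D$ is the range of a sequence leading to $q$. Clearly $\{\emptyset\}\in\mathcal R$.

Let $(c,A)$ be a link over such a record. For each of the finitely many $A'$ with $A\subseteq A'\subseteq c$, choose a sequence $\tau_{A'}$ that locks $M$ on $A'$ from $q$, with an index for $c$. Extend $\tau_A$ within $A^*$ so that its range $T$ contains all the sets $\tau_{A'}^+\cap A$.

For (a), let $A'=A\cup B$. Then $\tau_{A'}^+\subseteq B\subseteq A'$. Take a sequence with range $D$ leading to $q$, followed by $\tau_{A'}$ and a text for $B$. This is a text for $D\cup B$ on which $M$ converges to an index for $c$.

For (b), let $\tau_A$ lead from $q$ to $(j,S_0)$. Let $f$ start with $S_0$ and update its set as $M$ does under index $j$. For $\eta\in A^*$, the sequence $\tau_A\eta$ leads from $q$ to $(j,f(\eta))$. So the configuration $(j,S)$ witnesses (b), unless the record is empty, in which case there is nothing to show.

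Conversely, let $\mathcal R$ be $k$-closed. Fix the sets $T$ and the sieves, and enumerate $\mathcal C$ as $c^1,c^2,\dots$. The learner works in rounds. Round $n$ starts with a record $\mathcal D_n\in\mathcal R$ and a finite set $R$ of *pending* examples. Initially, $\mathcal D_1=\{\emptyset\}$ and $R=\emptyset$. Let $D_n$ be the set of examples fed to sieves before Round $n$. We maintain that, when Round $n$ starts, $D_n\in\mathcal D_n$ and $D_n\cup R$ is the set of examples read.

For each $i$, only finitely many links $(c^i,A)$ are over $\mathcal D_i$. Let $\mathcal W_n$ consist of their second components for $i\le n$, and let $Z_n$ be the union of the corresponding sets $T(\mathcal D_i,c^i,A)$. The learner maintains a set $Y$. Every pending example is added to $Y$, and so is every element of $Z_n$ read in Round $n$.

*Round $n$, Phase A.* Add each example to $R$, until there is a link $(c,A)$ over $\mathcal D_n$ such that
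$$T(\mathcal D_n,c,A)\subseteq R\subseteq A,\qquad Y\subseteq c,\qquad A\subseteq A'\ \text{ for all } A'\in\mathcal W_n\text{ with }R\subseteq A'.$$
This test is made after each example. When it succeeds, fix such a link, guess $c$, feed $R$ to the associated sieve, and empty $R$.

*Round $n$, Phase B.* Put examples from $c\setminus A$ into $R$. Of the examples from $A$, hold back the largest one read so far in this phase, and ignore its repetitions. Feed smaller ones to the sieve, and feed the held example when a larger one replaces it. The first example outside $c$ is put into $R$ and ends the round. At that point feed the held example, if any. Let $\mathcal D_{n+1}$ be the record in (b), where $m$ is the largest example fed in this round and $S$ is the current set of the sieve.

This preserves the invariants. We check that $k+1$ stored examples suffice. In Phase B, the memory contains the held example and those elements of the sieve's set that entered it during this phase. The held example is recognizable as the largest element of the memory. The other elements of the sieve's set are kept in the index, and this part can only shrink. All remaining data are kept in the index as well. Thus the index converges during an infinite Phase B.

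Now fix a text for $c^i$.

Claim 1. *Every Phase A ends.*

Otherwise $R$ increases to a set $A$, and $(c^i,A)$ is a link over $\mathcal D_n$. Since its tell-tale and $\mathcal W_n$ are finite, this link eventually passes the test.

Claim 2. *If a Phase B never ends, its guess $c$ is correct.*

In this case $c^i=D_n\cup B$ for some $B$ with $T(\mathcal D_n,c,A)\subseteq B\subseteq c$. Now (a) applies.

Claim 3. *There are only finitely many rounds.*

Suppose not, and let $\hat A$ be the set of examples fed in Rounds $i,i+1,\dots$. Then $(c^i,\hat A)$ is a link over $\mathcal D_i$. Let $\hat T$ be its tell-tale, and let $(c_n,A_n)$ be the link chosen in Round $n$. For $n\ge i$ we have $\hat A\in\mathcal W_n$, so the test in Phase A ensures $A_n\subseteq\hat A$. By the definition of the records, it follows that $c_n=D\cup B$ for some $D\in\mathcal D_i$ and $B\subseteq\hat A$.

For large $n$ we also have $\hat T\subseteq Y\subseteq c_n$, so we may assume $\hat T\subseteq B$. Condition (a) for $\mathcal D_i$ gives $c_n=c^i$. But then Round $n$ never ends. ∎

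### 3.3. *On the Optimality of the Conditions*

THEOREM 4. *$\mathrm{Ind}(BEM)$ is $\Sigma^1_1$-complete.*

*Proof.* Theorem 3 asks for a number $k$, a set of records, and a choice of tell-tales and sieves that together satisfy an arithmetical condition. This is a $\Sigma^1_1$ statement.

For hardness, let $V\subseteq\mathbb N^*$ be a non-empty decidable tree. We effectively construct an indexable class that is in $BEM$ iff $V$ has an infinite branch.

*Column $m$* consists of elements $a_{m,i}$ and $b_{m,i}$, $i\in\mathbb N$. A *plan* is a sequence $\pi=(v_m,F^0_m,F^1_m)_{m<n}$, where $v_m\in\mathbb N$ and $F^0_m\ne F^1_m$ are finite subsets of $\{b_{m,i}\mid i>v_m\}$. It is *dead* if no $u\in V$ of length $n$ satisfies $u(m)\le v_m$ for all $m<n$. Using further elements $s$ and $t_\pi$, put
$$G_\pi=\{t_{\pi'}\mid\pi'\text{ is a prefix of }\pi\}\cup\{a_{m,i},b_{m,i}\mid m<n,\ i\le v_m\},\qquad F^\varepsilon_\pi=\bigcup_{m<n}F^\varepsilon_m .$$
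The concepts are $G_\pi\cup F^0_\pi\cup(\text{column }n)$ for every plan $\pi$ of length $n$, and $G_\pi\cup F^\varepsilon_\pi\cup\{s\}$ for every dead $\pi$ and $\varepsilon\in\{0,1\}$.

Suppose $\beta$ is an infinite branch of $V$. Keep all examples in the index, except that column $m$ is ignored once $a_{m,\beta(m)}$ has been kept. On every concept, only finitely many examples are kept. They determine $\pi$ and show whether $s$ is present. If $\pi$ is dead, then $v_m<\beta(m)$ for some $m<n$. That column is never ignored, and it determines $\varepsilon$. So the class is even in $IT$.

Suppose $V$ has no infinite branch, and let $M$ be a $k$-learner for the class. Starting with empty objects, we extend a plan $\pi$ and two sequences $\rho^0,\rho^1$. Both sequences lead to the same configuration, and $F^\varepsilon_\pi\subseteq(\rho^\varepsilon)^+\subseteq G_\pi\cup F^\varepsilon_\pi$.

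If $\pi$ has length $n$, let $\tau$ lock $M$ on $G_\pi\cup(\text{column }n)$ after $\rho^0$. Choose $v_n$ above all second subscripts in $\tau$. A pool of $r$ elements $b_{n,i}$, $i>v_n$, has $2^r$ subsets. Presented after $\tau$, they produce at most $(r+k+1)^k$ configurations. For large $r$, two of them, $F^0_n\ne F^1_n$, therefore produce the same one. Extend $\pi$ accordingly, and replace $\rho^\varepsilon$ by $\rho^\varepsilon\tau F^\varepsilon_n$.

By König's lemma, the plan eventually becomes dead. Continue both sequences with the same text for $G_\pi\cup\{s\}$. This gives texts for two different concepts on which $M$ has the same limit, a contradiction. ∎

The remaining lower bounds share one construction. Call the elements of $\mathbb N^*$ *nodes*, and write $\lambda$ for the empty node. Number the nodes effectively and bijectively by $\#v\in\{2,3,\dots\}$, so that proper extensions get larger numbers. For $i\ge2$, let $v[i]$ be the longest prefix of $v$ whose number is at most $i$. Fix a colouring $\chi:\mathbb N^*\to\{0,1\}$.

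The domain consists of *rows* $R_i=\{(i,j)\mid j\le i\}$ for $i\ge2$, *keys* $z_w$ for nodes $w\ne\lambda$, and *tags* $t_a$ for $a\in\mathbb N$. Put $R_i(\lambda)=R_i$, and
$$R_i(u)=R_i\setminus\{(i,\chi(u)),(i,\#u)\}\qquad\text{for } u\ne\lambda.$$
For every node $v$, let
$$L_v=\bigcup_{i\ge2}R_i(v[i])\ \cup\ \{z_{va}\mid a\in\mathbb N\}\ \cup\ \{z_w\mid\#w<\#v,\ w\text{ is not a prefix of }v\}\ \cup\ \{t_{v(0)}\},$$
where the tag is omitted for $v=\lambda$. Let $U_a$ consist of all rows, all keys and the tag $t_a$. The keys show that $L_v\setminus L_u$ for $u\ne v$, and $U_a\setminus L_u$, are infinite.

For a set $V$ of nodes, let $\mathcal G(V)=\{L_v\mid v\in V\}\cup\{U_a\mid a\in\mathbb N\}$. An infinite branch *alternates* if $\chi$ changes infinitely often along it. It *respects* $b:\mathbb N^*\to\mathbb N$ if $a\ge b(v)$ for each of its nodes $va$.

LEMMA 2.

(1) *Every finite subset of $L_v$ is contained in $L_{va}$ for all large $a$.*

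(2) *Let $\lambda=v_0,v_1,\dots$ be the nodes of an alternating branch with first entry $a$. Then all $L_{v_n}$ are subsets of $U_a$, and $U_a=\bigcup_nE_n$ for some finite sets $E_n\subseteq L_{v_n}$.*

(3) *If, for some $b$, no alternating branch respecting $b$ has all its nodes in $V$, then $\mathcal G(V)\in IT$.*

*Proof.* (1) The set $L_{va}$ agrees with $L_v$ on the rows $i<\#(va)$. It contains every key $z_w\in L_v$ with $\#w<\#(va)$, and the tag of $L_v$, if any.

(2) The key of a node on the branch belongs to the set of its parent. Every other key belongs to almost all $L_{v_n}$. Since $L_\lambda$ contains all rows, $\bigcup_nL_{v_n}=U_a$. Moreover, the sets of two nodes of different colours together cover almost all rows. Hence every tail of the sequence $(L_{v_n})$ covers all but finitely many elements of $U_a$.

Enumerate $U_a$ as $x_0,x_1,\dots$. Put $x_i$ into $E_n$ for some $n\ge i$ with $x_i\in L_{v_n}$, if there is one. Otherwise, use the largest $n$ with $x_i\in L_{v_n}$. Each $E_n$ is finite.

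(3) We apply Theorem 1. To a sequence ending in $(c,A)$, assign the set $c\cap R_i$ together with the tag in $A$, if any. Here $i$ is chosen so that $c\cap R_i\subseteq A$, and so that

- if $c=L_v$, then $i\ge\#v$ and $i\ge\#(va)$ for all $a<b(v)$;
- if $c=U_a$, then $i$ is at least the number of the one-entry node $a$.

Consider a finite chain ending in $(c,A)$, and a concept $c'$ containing all its tell-tales. By (iii), the tag of $c$, if any, lies in some $A_m$. So it lies in a tell-tale, and hence in $c'$.

If $c=U_a$, then $c'$ contains $t_a$ and all of $R_i$, so $c'=c$. If $c=L_v$ and $c'=L_{v'}$, then $R_i(v)\subseteq R_i(v'[i])$. This forces $v'[i]=v$, because for $v\ne\lambda$ the common tag excludes $v'[i]=\lambda$. Consequently,
$$v'=v,\quad\text{or}\quad v'\text{ has a prefix }va\text{ with }a\ge b(v).\tag{$*$}$$

A concept carried by the chain contains all its tell-tales and has only finitely many elements outside $c$. For $c=U_a$ the first property, and for $c=L_v$ the second, shows that it equals $c$. This proves the condition on finite chains.

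In an infinite chain no $U_a$ occurs, since the next concept would be the same. By $(*)$, its concepts are $L_{u_1},L_{u_2},\dots$ for nodes increasing strictly along a branch $\beta$. Suppose it carries a concept. By $(*)$ again, this concept is some $U_a$.

For $w\ne\lambda$ on $\beta$, the key $z_w$ lies in $L_{u_n}$ only if $u_n$ is the parent of $w$. As all keys are covered, every node of $\beta$ occurs among the $u_n$. So $\beta$ has all its nodes in $V$, and it respects $b$ by $(*)$. By assumption, $\chi$ then has a constant value $\varepsilon$ from some node $u_r\ne\lambda$ on. The infinitely many elements $(i,\varepsilon)$, $i\ge\#u_r$, lie in no $L_{u_n}$ with $n\ge r$. The finite sets $E_1,\dots,E_{r-1}$ cannot cover them, a contradiction. ∎

THEOREM 5. *$\mathrm{Ind}(IT)$ is $\Game\Sigma^0_2$-complete.*

*Proof.* Claim 1. $\mathrm{Ind}(IT)\in\Game\Sigma^0_2$.

Given an enumeration $(c^i)$ of $\mathcal C$, consider the following game $\Gamma$. In round $n$, Player II names $i$ and a finite set $D$, thereby proposing $(c_n,A_n)=(c^i,c^i\setminus D)$. Player I names a finite set, whose intersection with $A_n$ is $T_n$. Player II wins if the play, or a finite initial part of it, is a chain violating (1) or (2) of Theorem 1. Fixing one name for each link, we see that I has a winning strategy iff $\mathcal C\in IT$.

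We use the classical method of unfolding (cf. [11, Section 21]). The winning condition of II is arithmetical, and it is preserved when the sets played by I are made smaller. So it can be written as $\exists w\in\mathbb N^{\mathbb N}\,P(\text{play},w)$ with $P\in\Pi^0_1$. We may assume that $P$, for fixed $w$, is also preserved when these sets are made smaller. For this, let $w$ code supersets of I's moves together with a witness for the play with these supersets.

In the game $\Gamma'$, Player II may additionally reveal the next entry of $w$ in any round. Player II wins iff infinitely many entries are revealed and $P$ holds. This game has the form described in Section 2, after a dummy first move. Indeed, mark a position in round $n$ if an entry has just been revealed and $n$ steps of computation do not refute $P$ from the moves made.

A winning strategy for I in $\Gamma$ also wins $\Gamma'$. Conversely, let I have a winning strategy in $\Gamma'$. In round $n$ of $\Gamma$, consider all ways of adding revealed entries to the moves of II such that an entry revealed in round $m$ is at most $m$. There are finitely many. Play the union of the strategy's answers to them.

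Suppose II won the resulting play with witness $w$. Revealing $w$ slowly enough gives a play of $\Gamma'$ that follows the strategy and in which I plays subsets of the actual moves. Player II wins this play, a contradiction. The construction is uniform in the index of the enumeration, and being such an index is an arithmetical property. Claim 1 follows.

Claim 2. *$\mathcal G(\mathbb N^*)\in IT$ iff there is a function $b$ that no alternating branch respects.*

One direction is Lemma 2(3). For the other, take a scheme as in Theorem 1. For a node $v$, consider the links $(L_u,L_u)$, where $u$ runs through the prefixes of $v$. By Lemma 2(1), choose $b(v)$ so that, for $a\ge b(v)$, the set $L_{va}$ contains every element of $L_v$ that occurs in a tell-tale of this sequence. By induction, the links along a branch respecting $b$ form a chain. If the branch alternates, this chain carries some $U_a$, by Lemma 2(2) with the tell-tales added to the sets $E_n$. That is impossible.

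Claim 3. *$\mathrm{Ind}(IT)$ is $\Game\Sigma^0_2$-hard.*

Claim 2 describes a game in which one player only names lower bounds; for related games see Kechris [10]. We simulate an arbitrary game with marked positions by following all small moves of Player I in parallel.

Let $\theta_0,\theta_1,\dots$ effectively list the functions $\mathbb N^*\to\mathbb N$ of finite support. Assign to each node a finite set of positions as follows. $\mathrm{Pos}(\lambda)$ contains only the empty position. For $v$ of even length, set $\mathrm{Pos}(vm)=\mathrm{Pos}(v)$ and
$$\mathrm{Pos}(v\,m\,\langle i,s\rangle)=\{\,p\,x\,\theta_i(px)\mid p\in \mathrm{Pos}(v),\ x\le m\,\}.$$
Let $\mu(v)$ be the least number of marked prefixes of a member of $\mathrm{Pos}(v)$. It is non-decreasing along branches. Let $\chi$ change exactly when $\mu$ increases. Then $\mathcal G(\mathbb N^*)$ is indexable, uniformly in the game.

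Suppose I has a winning strategy. For $v$ of even length, at most one member of $\mathrm{Pos}(v)$ follows it. Let $b(v)$ be the next move of the strategy there, and let $b$ be $0$ in all other cases. Along a branch respecting $b$, a play following the strategy passes through all sets $\mathrm{Pos}(v)$. So $\mu$ is bounded, and the branch does not alternate.

Otherwise II has a winning strategy. Given any $b$, build a branch by choosing $m=b(v)$, then $\theta_i$ agreeing with II's strategy on the finitely many relevant positions, and then $s$ with $\langle i,s\rangle\ge b(vm)$. This branch respects $b$. If $\mu$ were bounded along it, König's lemma would give a play that follows II's strategy and has only finitely many marks. Hence the branch alternates. By Claim 2, the reduction is correct. ∎

### 3.4. *On the Complexity of a Fixed Example Memory*

We now show that, for a fixed $k\ge1$, the decision of what to overlook can encode an arbitrary existential quantifier over infinite sequences. The first lemma uses the counting argument behind the hierarchy theorem of [15] to force a learner to fill its memory.

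LEMMA 3. *For each $k\ge1$ there is an $r$ with the following property. Let $M$ be a $k$-learner for $\mathcal C$, let $|H|=r$, and let $\rho,\eta$ be sequences with $|\eta|\le1$. Let $G\supseteq(\rho\eta)^+$ be non-empty and disjoint from $H$. Suppose that $G\cup Q\in\mathcal C$ for every $k$-subset $Q$ of $H$, and that the index output after $\rho Q\eta$ does not depend on $Q$. Then, for some $Q$, the memory after $\rho Q\eta$ equals $Q$.*

*Proof.* Different sets $Q$ give different memories, as one sees by appending a text for $G$. A memory other than $Q$ contains fewer than $k$ elements of $H$. Its other elements come from $\eta$ or from the memory after $\rho$. So it suffices that $\binom rk>2^{k+1}\sum_{i<k}\binom ri$. ∎

Fix a $\Pi^1_1$ subset of $2^{\mathbb N}$, and call its members *solutions*. Deciding from an index of such a set whether a solution exists is $\Sigma^1_2$-complete. Let $\mathcal F$ be the countable set of continuous functions $g:2^{\mathbb N}\to\mathbb N$, coded by finite tables. For $K\subseteq\mathcal F$ and $p\in\mathbb N$, put
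$$N_p(K)=\{\xi\in2^{\mathbb N}\mid g(\xi)\ne p\text{ for all }g\in K\}.$$
Call $K$ *bad* if every $N_p(K)$ is finite and contains no solution. Bad sets are non-empty. The first part of the next lemma uses a standard independent family of functions (cf. [6]).

LEMMA 4.

(1) *If there is no solution, then every finite cover of $\mathcal F$ has a bad member.*

(2) *One can effectively find a decidable tree $V\ni\lambda$ with computable labels $\ell(v)\in\mathcal F$, $v\ne\lambda$, such that the label sets of its infinite branches are exactly the bad sets. Moreover, each entry of a node has a padding component, which affects neither labels nor membership in $V$.*

*Proof.* (1) Let $\mathcal F=K_1\cup\dots\cup K_n$, and suppose that for each $i$ some $N_{p_i}(K_i)$ is infinite. Choose distinct points $\xi_i\in N_{p_i}(K_i)$. There is a $g\in\mathcal F$ with $g(\xi_i)=p_i$ for all $i$, and it belongs to no $K_i$.

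(2) A sequence $(g_n)$ has a bad range iff for each $p$ there is a finite list of non-solutions with the following property. For every $n$ there is an $m$ such that each $\xi\in N_p(\{g_0,\dots,g_m\})$ agrees with a member of the list on its first $n$ bits. Indeed, by compactness, this says that the list includes $N_p(\{g_0,g_1,\dots\})$.

The sets $N_p(\{g_0,\dots,g_m\})$ are effectively clopen, so the whole statement is $\Sigma^1_1$. Hence the sequences with a bad range form the projection of the branches of a decidable tree of pairs $(g_n,y_n)$. Use entries $\langle g_n,y_n,s_n\rangle$ with arbitrary $s_n$, and label each node by its last $g_n$. ∎

THEOREM 6. *For every $k\ge1$, $\mathrm{Ind}(BEM_k)$ is $\Sigma^1_2$-complete.*

*Proof.* The statement that some learner succeeds on all texts is $\Sigma^1_2$. For hardness, take $V$ from Lemma 4, and let $\chi(v)=|v|\bmod2$. The domain has four disjoint parts:

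- the set $\Omega$ of all elements $w_{d,p}$ and $y_{d,g}$, where $d,p\in\mathbb N$ and $g\in\mathcal F$; we call $d$ their *level*;
- the rows, keys and tags of Lemma 2, whose elements we call *tree elements*;
- a set $O=\{o_0<o_1<\cdots\}$;
- *markers* $s^1_{d,g}$, $s^2_{d,P}$ and $s^3_F$.

Here $P$ ranges over the $k$-subsets of $\{w_{d,p}\mid p\in\mathbb N\}$, and $F$ over the finite sets that contain no marker of the third kind. Effectively choose finite sets $I_0\subseteq I_1\subseteq\cdots$ with union $\Omega$, where $I_d$ uses only levels below $d$. Put $B_{d,P}=I_d\cup P\cup\{s^2_{d,P}\}\cup O$. The class $\mathcal C$ consists of the following concepts:

(0) $\Omega$;

(1) $I_d\cup P\cup\{y_{d,g},s^1_{d,g}\}$;

(2) $B_{d,P}\cup L_\lambda$, $\ B_{d,P}\cup U_a$, and $B_{d,P}\cup L_v\cup\{y_{d,\ell(v)}\}$ for $\lambda\ne v\in V$;

(3) $F\cup\{s^3_F\}\cup Q$, where $Q$ is a $k$-subset of $O$ lying above $F\cap O$.

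This class is indexable, uniformly in the given $\Pi^1_1$ set.

Claim 1. *If there is a solution $\xi$, then $\mathcal C\in BEM_k$.*

For $p\in\mathbb N$, let $V_p$ consist of $\lambda$ and all $v\in V\setminus\{\lambda\}$ with $\ell(v)(\xi)\ne p$. A branch with all its nodes in $V_p$ would have a bad label set $K$ with $\xi\in N_p(K)$, which is impossible. By Lemma 2(3), $\mathcal G(V_p)$ has an iterative learner $M_p$.

Let $M'$ run through all sets $L_v$ in order, moving on whenever the example is outside its guess. Since $L_v\setminus L_u$ is infinite for $u\ne v$, it learns every $L_v$ from any tail of a text. The desired learner works in two stages.

*Stage 1.* As long as all examples lie in $\Omega$, guess $\Omega$. Store only examples of the highest level seen so far. Suppose that adding an example gives $k+1$ elements. If they form a set $P\cup\{y_{d,g}\}$, drop $w_{d,g(\xi)}$ if it belongs to $P$, and drop $y_{d,g}$ otherwise. In every other case drop the new example.

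*Stage 2.* This stage begins with the first example outside $\Omega$. Fix a $p$ such that some $w_{d,p}$ is in the memory, or $p=0$ if there is none. Move the memory into the index. From this example on, keep all markers and all examples from $\Omega$ in the index, and use the memory for the $k$ largest elements of $O$ seen. Pass tree elements to $M_p$, which is simulated in the index.

Once the index contains both some $s^2_{d,P}$ and some $y_{d,g}$ with the same $d$, abandon $M_p$ and start $M'$. Once a marker $s^3_F$ appears, stop all simulation, move the memory into the index, and keep all further examples there.

The concept $\Omega$ is learned in Stage 1. A concept of type (3) is the union of $F$ and the examples finally kept.

For types (1) and (2), the highest level occurring is $d$. In Stage 1, an element of level $d$ is dropped only when all of $P\cup\{y_{d,g}\}$ has appeared. It is then always the same element, and the other $k$ remain stored. For type (1), the marker reveals $d$ and $g$. The elements of $P$ finally kept are either all of $P$ or all but $w_{d,g(\xi)}$, so they determine $P$.

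For type (2), the marker reveals $d$ and $P$, and it remains to learn the set of tree elements. If some $y_{d,g}$ is eventually kept, this set is some $L_v$, and $M'$ finds it. Otherwise, either the concept contains no $y_{d,g}$, or $y_{d,\ell(v)}$ was dropped in Stage 1. In the latter case the memory at the end of Stage 1 was $P$, and $w_{d,\ell(v)(\xi)}\notin P$. Hence $\ell(v)(\xi)\ne p$. In both cases $M_p$ receives a text for a member of $\mathcal G(V_p)$.

Thus the index always converges, and its limit determines the concept. This proves Claim 1.

Claim 2. *If there is no solution, then $\mathcal C\notin BEM_k$.*

Suppose $M$ is a $k$-learner for $\mathcal C$. Let $\sigma$ lock $M$ on $\Omega$ with index $j$, and choose $d$ with $\sigma^+\subseteq I_d$. For each $g\in\mathcal F$, apply Lemma 3 with
$$\rho=\sigma,\qquad\eta=y_{d,g},\qquad H=\{w_{d,p}\mid p<r\},\qquad G=I_d\cup\{y_{d,g},s^1_{d,g}\}.$$
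We obtain a $k$-set $P(g)\subseteq H$ that is the memory after $\sigma P(g)\,y_{d,g}$. It must also be the memory after $\sigma P(g)$.

There are finitely many possible values of $P(g)$. By Lemma 4(1), some set $K=\{g\mid P(g)=P\}$ is bad. Both $\sigma P$ and all sequences $\sigma Py_{d,g}$, $g\in K$, lead to the configuration $q_0=(j,P)$. Take a branch of $V$ with all labels in $K$. We fix its padding step by step, obtaining nodes $\lambda=v_0,v_1,\dots$.

Let $A_n=B_{d,P}\cup L_{v_n}$, and let $c_n$ be the concept of type (2) that belongs to $d$, $P$ and $v_n$. We also construct sequences $\rho_n\in A_n^*$ leading from $q_0$ to configurations $q_n$, where $\rho_0$ is empty.

Given $v_n$ and $\rho_n$, consider $\sigma P\,y_{d,\ell(v_n)}\,\rho_n$, omitting the element $y_{d,\ell(v_n)}$ if $n=0$. This sequence leads to $q_n$, and its range together with $A_n$ is $c_n$. So some $\tau_n$ locks $M$ on $A_n$ from $q_n$, with an index $j_n$ for $c_n$. We may assume that $\tau_n$ contains $I_d$, $s^2_{d,P}$ and $o_n$.

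Let $H_n$ consist of $r$ elements of $O$ above all those occurring in $\rho_n\tau_n$. Let $X_{n,m}$ be the set of the first $m$ elements of $L_{v_n}$. For each $m$, apply Lemma 3 with
$$\rho=\sigma P\rho_n\tau_nX_{n,m},\qquad \eta\text{ empty},\qquad H=H_n,\qquad G=\rho^+\cup\{s^3_{\rho^+}\}.$$
It yields a $k$-set $Q\subseteq H_n$ such that $\tau_nX_{n,m}Q$ leads from $q_n$ to $(j_n,Q)$. A single set $Q_n$ works for infinitely many $m$, and we call these $m$ *good for $n$*. Put $q_{n+1}=(j_n,Q_n)$ and $\rho_{n+1}=\rho_n\tau_nX_{n,m}Q_n$ for one good $m$. By Lemma 2(1), the padding of $v_{n+1}$ can be chosen so that $\rho_{n+1}\in A_{n+1}^*$.

The resulting branch alternates. By Lemma 2(2), $U_a=\bigcup_nE_n$ for its first entry $a$ and some finite sets $E_n\subseteq L_{v_n}$. Choose $m_n$ good for $n$ with $E_n\subseteq X_{n,m_n}$. Then
$$\sigma P\ \ \tau_0X_{0,m_0}Q_0\ \ \tau_1X_{1,m_1}Q_1\ \cdots$$
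is a text for $B_{d,P}\cup U_a$ that takes $M$ through all the configurations $q_n$. The concepts $c_n$ are pairwise different, so $M$ diverges. This contradiction proves Claim 2. ∎

COROLLARY 7.

(1) *For every $k\ge0$, some indexable class outside $BEM_k$ has a $k$-closed set of records.*

(2) *For $k\ge1$, membership in $BEM_k$ cannot be characterized by the winner of a game on $\mathbb N$ whose payoff is uniformly arithmetical in an enumeration of the class.*

(3) *For $k\ge1$ and every $\Delta^1_2$ oracle $Z$, some indexable class in $BEM_k$ has no $k$-learner whose update map and hypothesis space are computable in $Z$.*

*Proof.* (1) Otherwise $\mathrm{Ind}(BEM_k)$ would be $\Sigma^1_1$ by Theorem 3, contrary to Theorem 5 or 6. (2) Such games are determined, by Martin's theorem that Borel games are determined (cf. [11, Section 20]). So having a winning strategy is a $\Delta^1_2$ property. (3) The existence of such a learner is $\Pi^1_1$ in $Z$, and hence $\Delta^1_2$. ∎

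## 4. CONCLUSIONS AND OPEN PROBLEMS

Angluin's condition extends to iterative learning once tell-tales are attached to chains of guesses. Finite chains account for concepts that have become indistinguishable, and infinite chains account for divergence. One spare example bounds what has been overlooked, and this suffices to prevent divergence. Consequently, learning with some bounded example memory has a logically simpler characterization than iterative learning. If the number $k\ge1$ of stored examples is fixed, no such simplification is possible.

Two parts of the question in [15] are not treated here. We have not considered feed-back learning. Moreover, the learner of Theorem 3 decides inclusions between infinite sets, so the theorem does not characterize *computable* bounded example memory inference. It would be interesting to know whether one extra example also removes the need for infinite chains in that setting.

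## 5. REFERENCES

1. D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980), 117–135.
2. A. Beros, Learning theory in the arithmetic hierarchy, *Journal of Symbolic Logic* **79** (2014), 908–927.
3. L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975), 125–155.
4. J. Case, S. Jain, S. Lange and T. Zeugmann, Incremental concept learning for bounded data mining, *Information and Computation* **152** (1999), 74–110.
5. M. Charikar, C. Pabbaraju and A. Tewari, A characterization of list language identification in the limit, arXiv:2511.04103, 2025.
6. R. Engelking and M. Karłowicz, Some theorems of set theory and their topological consequences, *Fundamenta Mathematicae* **57** (1965), 275–285.
7. M. Fulk, S. Jain and D. N. Osherson, Open problems in "Systems that Learn," *Journal of Computer and System Sciences* **49** (1994), 589–604.
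8. E. M. Gold, Language identification in the limit, *Information and Control* **10** (1967), 447–474.
9. S. Jain, T. Kötzing, J. Ma and F. Stephan, On the role of update constraints and text-types in iterative learning, *Information and Computation* **247** (2016), 152–168.
10. A. S. Kechris, On a notion of smallness for subsets of the Baire space, *Transactions of the American Mathematical Society* **229** (1977), 191–207.
11. A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
12. J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas, On language generation in the limit with bounded memory, arXiv:2605.30324, 2026.
13. T. Kötzing and K. Seidel, Learning languages in the limit from positive information with finitely many memory changes, arXiv:2010.04782, 2020.
14. S. Lange and G. Grieser, Variants of iterative learning, *Theoretical Computer Science* **292** (2003), 359–376.
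15. S. Lange and T. Zeugmann, Incremental learning from positive data, *Journal of Computer and System Sciences* **53** (1996), 88–103.
16. Y. N. Moschovakis, "Descriptive Set Theory," 2nd ed., American Mathematical Society, Providence, 2009.
17. D. Osherson, M. Stob and S. Weinstein, "Systems that Learn," MIT Press, Cambridge, Mass., 1986.
18. R. Wiehagen, Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Journal of Information Processing and Cybernetics (EIK)* **12** (1976), 93–99.
19. P. Wolfe, The strict determinateness of certain infinite games, *Pacific Journal of Mathematics* **5** (1955), 841–847.
20. T. Zeugmann and S. Lange, A guided tour across the boundaries of learning recursive languages, *in* "Algorithmic Learning for Knowledge-Based Systems," Lecture Notes in Artificial Intelligence, Vol. 961, pp. 190–258, Springer-Verlag, Berlin, 1995.
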